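\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{enumitem}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\st}{\mathcal{S}^3}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sX}{\mathcal{X}}

\title{Short Recurrences and the Classification of\\ Multiple Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

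\maketitle

\begin{abstract}
We characterize the real block matrices for which a Krylov process that works with the individual blocks has short recurrences for every right-hand side. This happens exactly when, up to terms of bounded rank, the blocks generate an algebra that is finite over a single central symmetric matrix. The result is an analogue of the Faber--Manteuffel theorem, and it holds for any finite family of real matrices closed under transposition. We work in exact arithmetic, with bounds that are independent of the matrix size but are not sharp. For classes closed under direct sums, short recurrences are equivalent to a decomposition into components of bounded size that depend on at most one parameter. We then classify as finite, tame, or wild all connected symmetric block patterns with semidefinite diagonal blocks, under exact or inexact block-diagonal Schur complement preconditioning without fill. The classification separates double from classical saddle-point systems, and the block-arrow form from the block-tridiagonal form.
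\end{abstract}

\section{Introduction}
\label{sec:intro}

Symmetric double saddle-point matrices are usually written in one of the forms
\begin{equation}
\label{eq:forms}
\sA=\begin{bmatrix} A_1&B_1^T&B_2^T\\ B_1&-A_2&0\\ B_2&0&-A_3\end{bmatrix}
\quad\text{or}\quad
\sT=\begin{bmatrix} A_1&B_1^T&0\\ B_1&-A_2&B_2^T\\ 0&B_2&A_3\end{bmatrix},
\end{equation}
which Bradley and Greif \cite{bg26} call block-arrow and block-tridiagonal. Their family $\st$ consists of the nonsingular matrices \eqref{eq:forms} in which $A_1$ is positive definite and is a largest diagonal block, $A_2$ and $A_3$ are positive semidefinite, and $B_1$ and $B_2$ have full or nearly full rank. They close by asking for properties of double and multiple saddle-point systems that the classical theory does not supply, and for solvers that make full use of those properties. This paper takes up that question for Krylov subspace methods.

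For a classical saddle-point matrix whose diagonal blocks are zero or are inverted exactly, we know how to make full use of the structure. The Golub--Kahan and Saunders--Simon--Yip processes \cite{gk65,ssy88} build a separate basis for each block of unknowns. With short recurrences, they capture every vector that can be reached in a given number of rounds of block products; see \cite{a13,mo21} for the resulting solvers. MINRES, applied to the whole matrix, always has a three-term recurrence, but it searches only part of this space. We ask for which matrices the full space can be generated by short recurrences.

\begin{definition}
\label{defn:family}
A \emph{family} is a list $\sX=(X_1,\dots,X_g)$ of real $N\times N$ matrices that contains the transpose of each of its entries. Let $\sW_m$ be the span of all products of at most $m$ of the $X_i$, the empty product being $I$. The \emph{structured Krylov spaces} of a vector $b$ are $\sK_m(b)=\sW_m b$, with $\sK_{-1}(b)=\{0\}$. The \emph{width} of $\sX$ is
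\[
\omega(\sX)=\max_{b}\ \max_{m\ge0}\ \big(\dim\sK_m(b)-\dim\sK_{m-1}(b)\big).
\]
We say that $\sX$ has a \emph{recurrence of length $s$ at $b$} if $\R^N$ has an orthonormal basis $q_1,\dots,q_N$ with
\[
b\in\spn\{q_l: l\le s\},\qquad X_iq_j\in\spn\{q_l:|l-j|\le s\}\quad\text{for all } i,j .
\]
\end{definition}

Our main instance is the following. Let $M$ be a symmetric block-$k\times k$ matrix, let $P=\mathrm{blkdiag}(P_1,\dots,P_k)$ be a symmetric positive definite preconditioner, and let $E_v$ be the coordinate projector onto block $v$. The \emph{block family} of $X=P^{-1/2}MP^{-1/2}$ consists of all the matrices $E_v$ and $E_uXE_v$.

We prove three results.
\begin{enumerate}[label=(\arabic*)]
\item A family has short recurrences at every $b$ if and only if, up to bounded rank, it generates an algebra that is finite over one central symmetric matrix $Z$ (Theorem \ref{thm:main}). The structured Krylov spaces then lie in ordinary block Krylov spaces of $Z$. An equivalent condition involves only finitely many steps with one random vector. The bounds depend on the recurrence length and on $g$, but not on $N$.
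\item A class of families that is closed under direct sums has bounded width if and only if its irreducible components have bounded size and lie on algebraic curves (Theorem \ref{thm:tame}).
\item For each connected symmetric block pattern with semidefinite diagonal blocks, preconditioned by exact or inexact Schur complements without fill, we determine whether the structured process terminates after boundedly many steps, has short recurrences, or can need recurrences of length at least of order $N/\log N$ (Theorem \ref{thm:class}).
\end{enumerate}

The model for (1) is the theorem of Faber and Manteuffel \cite{fm84}; see also \cite{ls08}. It characterizes short Arnoldi recurrences for one matrix $A$ by a relation $A^*=p(A)$. Barth and Manteuffel \cite{bm00} gave sufficient conditions for multiple recurrences that allow rational functions and low-rank terms. Those results concern the ordinary Krylov space, and ours do not replace them. The closest work on the spaces $\sK_m(b)$ is that of Elsner and Ikramov \cite{ei97}, who treated the pair $(A,A^*)$ and bounded the width for normal matrices with spectrum on an algebraic curve. Low-rank perturbations of such matrices are studied in \cite{bdg13}. To our knowledge, only sufficient conditions for bounded width were previously available.

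The proofs use three tools from ring theory: an argument of Amitsur on locally dependent operators \cite{a65,bs99}, a lemma of Bergman on words \cite{kl00}, and a theorem of Small, Stafford, and Warfield \cite{ssw85}. The finite/tame/wild terminology comes from representation theory. The obstruction behind our wild cases, a projector together with two mutually orthogonal projectors, is known from the work of Kruglyak and Samoilenko \cite{ks80}.

Section \ref{sec:examples} describes the structured Lanczos process and some examples. We characterize short recurrences for a single family in Section \ref{sec:char}, and for classes in Section \ref{sec:classes}. Saddle-point patterns are classified in Section \ref{sec:patterns}, and Section \ref{sec:conclusion} contains concluding remarks. Arithmetic is exact throughout.

\section{Structured Krylov spaces}
\label{sec:examples}

\subsection{The structured Lanczos process}

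\begin{proposition}[Width and recurrence length]
\label{prop:lanczos}
If $\omega(\sX)\le s$, then $\sX$ has a recurrence of length $2s$ at every $b$. If $\sX$ has a recurrence of length $s$ at $b$, then $\dim\sK_m(b)\le s(m+1)$ for all $m$.
\end{proposition}

\begin{proof}
Let the columns of $Q_m$ be an orthonormal basis of $\sK_m(b)\cap\sK_{m-1}(b)^\perp$. We have $X_i\sK_m(b)\subseteq\sK_{m+1}(b)$. Since $X_i^T$ is also in the family, $Q_j^TX_iQ_m=(X_i^TQ_j)^TQ_m=0$ for $j\le m-2$. Hence
\begin{equation}
\label{eq:lanczos}
\range(X_iQ_m)\subseteq\range\begin{bmatrix}Q_{m-1}&Q_m&Q_{m+1}\end{bmatrix},
\end{equation}
and each $Q_m$ has at most $s$ columns. If the process stops before it fills $\R^N$, the orthogonal complement is invariant and we restart there. This proves the first claim. For the second, induction gives $\sK_m(b)\subseteq\spn\{q_l:l\le s(m+1)\}$.
\end{proof}

By \eqref{eq:lanczos}, we obtain $Q_{m+1}$ by orthogonalizing the columns of the $X_iQ_m$ against $Q_{m-1}$, $Q_m$, and each other. Giving up orthogonality cannot shorten the recurrence. Indeed, if some basis satisfies $X_iq_j\in\spn\{q_l:l\le j+s\}$, then so does its Gram--Schmidt orthonormalization, and closure under transposition yields the other half of the band.

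\subsection{Examples}

\subsubsection{Block matrices}
For a block family and $m\ge1$, the space $\sK_m(b)$ is the direct sum of its $k$ blocks. In preconditioned variables, it consists of all vectors obtainable from $b$ by $m$ rounds of products with blocks of $M$, each followed by a solve with a block of $P$, and by linear combinations. It does not change when blocks of $M$ or $P$ are multiplied by positive scalars.

The matrix $X$ is block tridiagonal in the basis $Q_0,Q_1,\dots$. If $X$ is nonsingular and the width is at most $s$, the minimizer of $\|b-Xx\|$ over $\sK_m(b)$ can therefore be updated as in block MINRES, storing $O(s)$ vectors. This iterate has the smallest preconditioned residual that any method can reach in $m$ such rounds.

\subsubsection{Several preconditioners}
If $A,P_1,\dots,P_g$ are symmetric positive definite, the matrices $A^{1/2}P_i^{-1}A^{1/2}$ form a family. Spaces of this kind underlie multipreconditioned iterations \cite{bg06,grs17}.

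\subsubsection{Nonsymmetric matrices}
The pair $(A,A^T)$ is a family, and a recurrence for it is an orthogonal reduction of $A$ to band form with a prescribed starting vector. Similarly, the blocks of a nonsymmetric double saddle-point matrix form a family together with their transposes. Sections \ref{sec:char} and \ref{sec:classes} apply to all these examples.

\section{Characterization of short recurrences}
\label{sec:char}

\begin{theorem}[Necessary and sufficient conditions for short recurrences]
\label{thm:main}
For all positive integers $s$ and $g$ there is an integer $s'$, independent of $N$, with the following property. If a family $(X_1,\dots,X_g)$ satisfies one of the conditions below with the constant $s$, then it satisfies all of them with $s'$ in place of $s$.
\begin{enumerate}[label={[R\arabic*]}]
\item\label{R1} The width is at most $s$.
\item\label{R2} There is a recurrence of length $s$ at every $b$ in some set of positive measure.
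\item\label{R3} For some $m$ with $1\le m\le s$, we have $\dim\sK_m(b)<\tfrac12(m+1)(m+2)$ for all $b$.
\item\label{R4} There are a symmetric matrix $Z\in\sW_s$, a subspace $G$ with $\dim G\le s$, and an integer $0\le\ell\le s$ such that
\[
ZX_i\equiv X_iZ\quad(1\le i\le g),\qquad\text{and every } T\in\sW_{\ell+1}\text{ satisfies }\
T\equiv\sum_{j=0}^{s}Z^jT_j\ \text{ with } T_j\in\sW_\ell .
\]
Here $T\equiv T'$ means that $\range(T-T')\subseteq G$.
\end{enumerate}
Moreover, \ref{R4} implies that for all $m$ and $b$,
\begin{equation}
\label{eq:single}
\sK_m(b)\subseteq\sum_{j=0}^{sm}Z^j\big(\sK_\ell(b)+G\big).
\end{equation}
\end{theorem}

The constants that relate \ref{R1}--\ref{R3} are explicit and polynomial in $s$. The constant in the passage to \ref{R4} comes from a compactness argument and is not explicit.

We use the following notation. A \emph{word} is a finite string in the letters $x_1,\dots,x_g$, its length is $|w|$, and $w(\sX)$ is the corresponding product of matrices. A \emph{factor} is a contiguous subword. Words are ordered first by length and then lexicographically. This is a well-ordering, and $w'<w$ implies $u_1w'u_2<u_1wu_2$.

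\subsection{A finite test}

The first lemma is a form of Amitsur's argument; see \cite{a65,bs99}.

\begin{lemma}[Relations at a generic vector]
\label{lem:generic}
The dimension of $\sK_m(b)$ is maximal for almost every $b$. If it is maximal at $b_0$, and $T\in\sW_m$ satisfies $Tb_0=0$, then $\range(T)\subseteq\sK_m(b_0)$.
\end{lemma}

\begin{proof}
The dimension is the rank of a matrix whose entries are linear in $b$, so it is maximal outside a proper algebraic subset. Choose $T_1,\dots,T_r\in\sW_m$ such that the $T_jb_0$ form a basis of $\sK_m(b_0)$. Suppose that $Ty\notin\sK_m(b_0)$. For small $\varepsilon\ne0$, the vectors $T_j(b_0+\varepsilon y)$ and $\varepsilon^{-1}T(b_0+\varepsilon y)=Ty$ are then $r+1$ independent vectors in $\sK_m(b_0+\varepsilon y)$. This contradicts maximality.
\end{proof}

We also recall the following result of Bergman \cite[Lemma 2.4]{kl00}.

\begin{lemma}[Sets of words with few factors]
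\label{lem:bergman}
Let $\sN$ be a set of words that contains every factor of each of its elements. If, for some $j\ge1$, it contains at most $j$ words of length $j$, then it contains at most $j^3$ words of length $h$ for every $h\ge j$.
\end{lemma}

\begin{proposition}[Finite test]
\label{prop:test}
If $m\ge1$ and $\dim\sK_m(b)<\frac12(m+1)(m+2)$ for all $b$, then $\omega(\sX)\le 6m^5$.
\end{proposition}

\begin{proof}
Let $b_0$ maximize $\dim\sK_m(b)$. Put $G=\sK_m(b_0)$, $r=\dim G$, and $d_j=\dim\sK_j(b_0)-\dim\sK_{j-1}(b_0)$.

\medskip\noindent{\bf Rewriting rules.}
Call a word $w$ of length at most $m$ \emph{reducible} if $w(\sX)b_0$ is a combination of the vectors $w'(\sX)b_0$ with $w'<w$. For $j\le m$, exactly $d_j$ words of length $j$ are not reducible. The empty word is not reducible. By Lemma \ref{lem:generic}, each reducible $w$ satisfies
\begin{equation}
\label{eq:rule}
w(\sX)=\sum_{w'<w}c_{w,w'}\,w'(\sX)+T_w,\qquad T_w\in\sW_{|w|},\quad \range(T_w)\subseteq G .
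\end{equation}
Let $\sN$ be the set of words, of any length, that have no reducible factor, and let $\nu_h$ be the number of those of length $h$. For $h\le m$ we have $\nu_h\le d_h\le r$. Since $d_0=1$ and $\sum_{j=0}^m d_j<\sum_{j=0}^m(j+1)$, there is a $j$ with $1\le j\le m$ and $d_j\le j$. Lemma \ref{lem:bergman} now gives
\[
\nu_h\le\max\{r,m^3\}\qquad\text{for all } h .
\]

\medskip\noindent{\bf Passage to an arbitrary vector.}
Fix any $b$, and define
\[
G_t=\sum_{w\ \text{reducible},\ |w|\le t}T_w\,\sK_{t-|w|}(b)\ \subseteq\ G\cap\sK_t(b).
\]
These spaces increase with $t$. Choose vectors $y_1,\dots,y_p$, with $p\le r$, and integers $t_1,\dots,t_p$ such that $\{y_i:t_i\le t\}$ is a basis of $G_t$ for every $t$. Put $y_0=b$ and $t_0=0$, so that $y_i\in\sK_{t_i}(b)$ for all $i$. We claim that for every word $u$ and every $i$,
\begin{equation}
\label{eq:claim}
u(\sX)y_i\in\spn\{u'(\sX)y_j:\ u'\in\sN,\ |u'|+t_j\le|u|+t_i\}.
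\end{equation}
We use induction on $u$, for all $i$ at once. There is nothing to prove if $u\in\sN$. Otherwise $u=u_1wu_2$ with $w$ reducible, and \eqref{eq:rule} gives
\[
u(\sX)y_i=\sum_{w'<w}c_{w,w'}\,(u_1w'u_2)(\sX)\,y_i+u_1(\sX)\,T_wu_2(\sX)y_i .
\]
The words $u_1w'u_2$ precede $u$, so the induction hypothesis applies to the sum. The vector $T_wu_2(\sX)y_i$ lies in $G_t$ with $t=|w|+|u_2|+t_i$. The last term is thus a combination of vectors $u_1(\sX)y_j$ with $|u_1|+t_j\le|u|+t_i$. Since $u_1<u$, the hypothesis applies to these as well, and \eqref{eq:claim} follows.

Taking $i=0$, we see that $\sK_h(b)$ is spanned by the vectors $u'(\sX)y_j$ with $u'\in\sN$ and $|u'|+t_j\le h$. Those with $|u'|+t_j<h$ lie in $\sK_{h-1}(b)$. Therefore
\[
\dim\sK_h(b)-\dim\sK_{h-1}(b)\le\sum_{j:\,t_j\le h}\nu_{h-t_j}\le(r+1)\max\{r,m^3\}.
\]
Finally, $r+1\le\frac12(m+1)(m+2)\le3m^2$, and hence $r\le2m^3$.
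\end{proof}

By Lemma \ref{lem:generic}, the hypothesis can be checked, with probability one, by running $m$ steps from a single Gaussian vector. The threshold cannot be raised, as the next example shows.

\begin{example}
Let $X_1$ and $X_2$ be the diagonal matrices that hold the two coordinates of the integer points $(i,j)$ with $i,j\ge0$ and $i+j\le n$. They commute, so $\dim\sK_m(b)\le\frac12(m+1)(m+2)$ for all $m$ and $b$. No nonzero polynomial of degree at most $n$ vanishes at all these points, so equality holds for $m\le n$ when $b$ is the vector of ones. The width is therefore at least $n+1$.
\end{example}

\subsection{Reduction to a single matrix}

Write $X_i^T=X_{i'}$, where $i\mapsto i'$ is an involution of the index set. (For a repeated entry, we make any consistent choice, adding further repetitions if necessary; this changes no $\sW_m$.) For a field $F$, let $F\langle x\rangle$ be the algebra of polynomials in the noncommuting letters $x_1,\dots,x_g$. Let $f\mapsto f^*$ be the $F$-linear map that reverses words and replaces $x_i$ by $x_{i'}$. For real $f$ we then have $f^*(\sX)=f(\sX)^T$.

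We use the following theorem of Small, Stafford, and Warfield \cite{ssw85}: \emph{a finitely generated semiprime algebra of Gelfand--Kirillov dimension one over a field is a finitely generated module over its center.} An algebra $\Lambda$ is semiprime if $f\Lambda f=0$ implies $f=0$. An infinite-dimensional algebra has Gelfand--Kirillov dimension one if the words of length at most $m$ in its generators span a space of dimension $O(m)$.

\begin{lemma}[Algebras of linear growth]
\label{lem:algebra}
Let $F$ have characteristic zero, and let $J$ be an ideal of $F\langle x\rangle$ such that $J^*=J$ and such that $ff^*f\in J$ implies $f\in J$. Suppose that in $\Lambda=F\langle x\rangle/J$ the words of length at most $m$ span a space of dimension $O(m)$. Then there is a polynomial $z=z^*$ whose image is central in $\Lambda$ and such that $\Lambda$ is a finitely generated $F[z]$-module.
\end{lemma}

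\begin{proof}
If $\Lambda$ is finite-dimensional, take $z=0$. Otherwise, note that $f\Lambda f=0$ gives $ff^*f=0$, so $\Lambda$ is semiprime. By the theorem just quoted, it is a finite module over its center $C$.

The Artin--Tate lemma \cite[13.9.10]{mr01} states that a central subalgebra over which a finitely generated algebra is a finite module is itself finitely generated. Thus $C$ is finitely generated. Let $C^+=\{c\in C:c^*=c\}$. Every $c\in C$ is a root of $t^2-(c+c^*)t+cc^*$, so $C$, and hence $\Lambda$, is a finite $C^+$-module. By the same lemma, $C^+$ is finitely generated.

Two algebraically independent elements of $C^+$ would force quadratic growth. Noether normalization therefore gives an element of $C^+$ over whose polynomials $C^+$ is a finite module. If $f$ represents this element, take $z=(f+f^*)/2$.
\end{proof}

\begin{proposition}[Existence of $Z$]
\label{prop:Z}
For all $s$ and $g$ there is an $s'$ such that every family $(X_1,\dots,X_g)$ of width at most $s$ satisfies \ref{R4} with the constant $s'$.
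\end{proposition}

\begin{proof}
Suppose not. Then for each $n$ there is a family $\sX^{(n)}$ of width at most $s$ that fails \ref{R4} with the constant $n$, and hence with every smaller constant. Passing to a subsequence, we may assume that all these families have the same index set and involution.

Fix a nonprincipal ultrafilter on the positive integers, and say that a property holds for \emph{most} $n$ if it holds on a set in the ultrafilter. Let $F$ be the corresponding ultrapower of $\R$, which is a field of characteristic zero. A polynomial $f\in F\langle x\rangle$ is represented, coefficient by coefficient, by a sequence of real polynomials $f_n$. Define
\[
J=\{f:\ \text{there is an integer } c \text{ such that } \rank\, f_n(\sX^{(n)})\le c\text{ for most } n\}.
\]
This is an ideal with $J^*=J$. Since $\rank(TT^TT)=\rank(T)$ for every real matrix $T$, the inclusion $ff^*f\in J$ implies $f\in J$.

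Next we bound the growth of $\Lambda=F\langle x\rangle/J$. Fix $m$. For each $n$, choose $b_n$ that maximizes $\dim\sK_m(b)$ for $\sX^{(n)}$, and a set of at most $s(m+1)$ words of length at most $m$ that produce a basis of $\sK_m(b_n)$. There are finitely many possible sets, so one set $U$ is chosen for most $n$. For these $n$ and each word $w$ of length at most $m$, some real polynomial $w-\sum_{u\in U}c_{u,n}u$ annihilates $b_n$ when evaluated at $\sX^{(n)}$. By Lemma \ref{lem:generic}, its value has rank at most $s(m+1)$. Hence $w$ lies in the $F$-span of $U$ modulo $J$, and the growth is linear.

Lemma \ref{lem:algebra} provides $z=z^*$ and an integer $\ell$ such that the words of length at most $\ell$ generate $\Lambda$ as an $F[z]$-module. Thus $J$ contains the finitely many polynomials
\[
zx_i-x_iz\quad(1\le i\le g),\qquad w-\sum_jz^ja_{w,j}\quad(|w|=\ell+1),
\]
for suitable finite sums with $\deg a_{w,j}\le\ell$. Let $Z_n=z_n(\sX^{(n)})$, which is symmetric for most $n$. Let $G_n$ be the sum of the ranges of the listed polynomials evaluated at $\sX^{(n)}$. For most $n$, the dimension of $G_n$ is bounded by a fixed integer. So infinitely many $\sX^{(n)}$ satisfy \ref{R4} with one fixed constant, a contradiction.
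\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each condition becomes weaker as $s$ grows. By Proposition \ref{prop:lanczos}, \ref{R1} implies \ref{R2} with the constant $2s$. Under \ref{R2}, Proposition \ref{prop:lanczos} and Lemma \ref{lem:generic} give $\dim\sK_m(b)\le s(m+1)$ for all $m$ and all $b$, so \ref{R3} holds with $m=2s-1$. By Proposition \ref{prop:test}, \ref{R3} implies \ref{R1} with the constant $6s^5$. By Proposition \ref{prop:Z}, \ref{R1} implies \ref{R4}.

Assume \ref{R4}. Let $\mathcal{E}$ be the space of matrices with range in $G$, and put $\mathcal{B}=\sW_\ell+\mathcal{E}$. Since $\mathcal{E}$ is closed under multiplication on the right by any matrix,
\[
\mathcal{B}\,\sW_1\subseteq\sW_{\ell+1}+\mathcal{E}\subseteq\sum_{j=0}^sZ^j\mathcal{B}.
\]
As $I\in\mathcal{B}$, induction gives $\sW_m\subseteq\sum_{j=0}^{sm}Z^j\mathcal{B}$. Applying this to $b$ proves \eqref{eq:single}. In particular, $\dim\sK_m(b)\le(sm+1)(s+1+g+\dots+g^s)$. This is linear in $m$, so \ref{R3} holds for some $m$ that depends only on $s$ and $g$.
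\end{proof}

\begin{remark}
The subspace $G$ cannot be dispensed with. Let $X_1$ be diagonal with distinct entries, and let $X_2=ee^T$, where $e$ is the vector of ones. Then \ref{R4} holds with $Z=X_1$, $\ell=0$, and $G=\spn\{e,X_1e\}$. However, the pair has no nontrivial invariant subspace. If \ref{R4} held with $G=\{0\}$, then $Z$ would be a multiple of $I$ and $\sW_{\ell+1}=\sW_\ell$, so $N$ would be bounded in terms of $s$.
\end{remark}

\section{Classes of matrices and canonical forms}
\label{sec:classes}

The orthogonal complement of an invariant subspace of a family is again invariant. Every family is therefore an orthogonal direct sum of irreducible families, which we call its \emph{components}. We now consider a class $\sC$ of families that share an index set and an involution $i\mapsto i'$, and are of arbitrary size.

\begin{definition}
\label{defn:tame}
The class $\sC$ is \emph{finite} if its members have only finitely many components in total, up to orthogonal similarity. It is \emph{tame} if the components have bounded size and, for each size $n$, the vectors $(\tr\,w(\mathcal{Y}))_{|w|\le n^2}$ of the components $\mathcal{Y}$ of that size lie in a real algebraic set of dimension at most one.
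\end{definition}

We recall a theorem of Procesi and Razmyslov \cite{p76,r74}: \emph{for $n\times n$ matrices, every word $w$ can be written identically as $\sum_{|u|\le n^2}p_uu$, where the $p_u$ are polynomials of degree at most $|w|$ in the traces of the words of length at most $n^2$.} These traces determine a family up to orthogonal similarity \cite{p76}. Tameness thus says that there is a canonical form whose summands have bounded size and depend on at most one parameter.

\begin{theorem}[Short recurrences and tameness]
\label{thm:tame}
Let $\sC$ be closed under direct sums.
\begin{enumerate}[label=(\roman*)]
\item The dimensions of the spaces $\sK_m(b)$ are bounded, over all members, all $m$, and all $b$, if and only if $\sC$ is finite.
\item The widths of the members are bounded if and only if $\sC$ is tame.
\item If $\sC$ is not tame, then for every $m$ some member has $\dim\sK_m(b)\ge\frac12(m+1)(m+2)$ for almost every $b$.
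\end{enumerate}
\end{theorem}

\begin{proof}
Let $J\subseteq\R\langle x\rangle$ be the ideal of polynomials that vanish on every member. Put $\Lambda=\R\langle x\rangle/J$, and let $\Lambda_m$ be the span in $\Lambda$ of the words of length at most $m$. Then
\begin{equation}
\label{eq:growth}
\max_{\sX\in\sC}\ \max_b\ \dim\sK_m(b)=\dim\Lambda_m .
\end{equation}
Indeed, the left side is clearly at most the right side. Conversely, the maps $f\mapsto f(\sX)b$ have trivial common kernel on the finite-dimensional space $\Lambda_m$. Finitely many of them therefore have trivial common kernel, and their direct sum attains equality.

If $\sC$ is finite, then $\Lambda$ embeds in a finite product of matrix algebras. If $\Lambda$ is finite-dimensional, it has finitely many simple modules, and similar families are orthogonally similar by the polar decomposition. With \eqref{eq:growth}, this proves (i).

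Suppose that $\sC$ is tame. The polynomials of degree at most $m$, restricted to an algebraic set of dimension at most one, span a space of dimension $O(m)$. By the Procesi--Razmyslov theorem, the words of length at most $m$, viewed as functions on the components, then span a space of dimension $O(m)$. Hence $\dim\Lambda_m=O(m)$, and Proposition \ref{prop:test} bounds the widths.

Suppose next that the widths are bounded. Then $\dim\Lambda_m=O(m)$ by \eqref{eq:growth}. Since $TT^TT=0$ implies $T=0$, Lemma \ref{lem:algebra} applies. Let $z$ be as in that lemma, and let $c$ elements generate $\Lambda$ over $\R[z]$. On a component $\mathcal{Y}$ of size $n$, the eigenspaces of the symmetric matrix $z(\mathcal{Y})$ are invariant, so $z(\mathcal{Y})=\lambda I$ for some real $\lambda$. The algebra generated by $\mathcal{Y}$ therefore has dimension at most $c$, and irreducibility gives $n\le c$.

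Because $\Lambda$ is a finite module over the central subalgebra $\R[z]$, each word $w$ is integral over $\R[z]$. So there is a polynomial $p_w(\lambda,t)$, monic in $t$ and independent of $\mathcal{Y}$, whose roots in $t$ include all eigenvalues of $w(\mathcal{Y})$. The product of $t-(t_1+\dots+t_n)$ over all $n$-tuples of these roots is again a polynomial in $\lambda$ and $t$. It is monic in $t$ and vanishes at $t=\tr\,w(\mathcal{Y})$. Thus $\lambda$ and the traces together lie in an algebraic set with finite fibers over the $\lambda$-axis. This set has dimension at most one, and so does the Zariski closure of its projection onto the traces. This proves (ii).

Statement (iii) follows from (ii), Proposition \ref{prop:test}, and Lemma \ref{lem:generic}.
\end{proof}

\section{Classification of saddle-point patterns}
\label{sec:patterns}

\subsection{General patterns}

A \emph{pattern} is a connected graph on the vertices $1,\dots,k$, together with a sign $\epsilon_v$ and two labels at each vertex. We direct each edge from the smaller to the larger index and call it an arrow. A \emph{member} of the pattern is a pair $(M,P)$ as in Section \ref{sec:intro}, with blocks of any sizes, including zero. We require that $M_{vv}=\epsilon_vA_v$ with $A_v\succeq0$, that $M_{vu}=B_{vu}$ for each arrow $u\to v$, and that blocks between nonadjacent vertices vanish. The labels have the following meaning.
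\begin{enumerate}[label={[L\arabic*]}]
\item If $v$ is \emph{loaded}, then $A_v$ is arbitrary. Otherwise $A_v=0$.
\item If $v$ is \emph{exact}, then $P_v=A_v+\sum_{u\to v}B_{vu}P_u^{-1}B_{vu}^T$, and this matrix must be positive definite. Otherwise $P_v$ is an arbitrary symmetric positive definite matrix.
\end{enumerate}
We assume that each exact vertex is loaded or has an incoming arrow. Exact vertices give the Schur complement preconditioner in which fill is dropped. For \eqref{eq:forms}, this yields the preconditioners $\mathcal{P}_D^t$, $\mathcal{P}_{D,1}^a$, and $\mathcal{P}_{D,3}^a$ of \cite{bg26}. The block families of the members form a class that is closed under direct sums, and we identify the pattern with this class.

Let $\epsilon_v\hat A_v$ and $\hat B_{vu}$ be the blocks of $X=P^{-1/2}MP^{-1/2}$, and let $V_v$ be the space of unknowns in block $v$. The \emph{inputs} of $v$ are the matrices $\hat B_{vu}\hat B_{vu}^T$ for $u\to v$, together with $\hat A_v$ if $v$ is loaded. A vertex is exact precisely when its inputs are required to sum to $I$. Conversely, any blocks that meet these requirements define a member with $P=I$. The \emph{excess} of $v$ is
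\[
e(v)=\begin{cases}(\text{number of inputs of }v)-1,& v\text{ exact},\\ \text{number of inputs of }v,&\text{otherwise}.\end{cases}
\]
A \emph{sink} is a vertex with no outgoing arrow.

\begin{theorem}[Classification of patterns]
\label{thm:class}
Every pattern falls into exactly one of the following cases.
\begin{enumerate}[label=(\roman*)]
\item The graph is a directed path and every excess is zero. The pattern is then finite.
\item One of the following holds, and the pattern is then tame but not finite.
\begin{enumerate}[label=(\alph*)]
\item Every vertex has at most one outgoing arrow, the sink has excess one, and all other excesses are zero.
\item Every excess is zero, and the graph is a directed path (possibly one vertex) followed by two arrows from its last vertex to two further vertices.
\end{enumerate}
\item In all other cases the pattern is \emph{wild}: it has members of arbitrarily large size $N$ such that, for almost every $b$, every recurrence at $b$ has length at least
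\[
\frac{N}{4k\,(12\log_2N+9)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent{\bf The finite and tame cases.}
Suppose that $e(v)=0$. If $v$ has an incoming arrow $u\to v$, then this is its only input and $v$ is exact. So $\hat A_v=0$, and $\hat B_{vu}^T$ embeds $V_v$ isometrically in $V_u$. If $v$ has no incoming arrow, then $\hat A_v$ is $0$ or $I$.

In cases (i) and (ii)(a), the sink $v$ has at most two inputs, and if it has two, they sum to $I$. Choose an orthonormal basis of $V_v$ that diagonalizes them. For each basis vector $x$, take $x$, the nonzero vectors among $\hat B_{vu}^Tx$, and the successive images of these under the isometric embeddings. They span an invariant subspace with at most one dimension in each block. Different basis vectors give orthogonal subspaces. The orthogonal complement of all these subspaces is a member with $V_v=\{0\}$. It lives on at most two directed paths with zero excesses, and we repeat the argument there.

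In case (ii)(b), let $v\to w$ and $v\to w'$ be the last two arrows. Then $\hat B_{wv}^T\hat B_{wv}$ and $\hat B_{w'v}^T\hat B_{w'v}$ are orthogonal projectors on $V_v$. By the canonical form for two projectors \cite{h69}, $V_v$ is an orthogonal sum of subspaces of dimension at most two that are invariant under both. On each two-dimensional piece, the two blocks are $[\,1\ \ 0\,]$ and $[\,\cos t\ \ \sin t\,]$ in suitable bases. We extend each piece to $w$, to $w'$, and back along the path, and treat the complement as before.

In case (i), only finitely many summands arise. In case (ii), the summands belong to finitely many families, with entries that are polynomials of degree at most two in a parameter $t$, or in $\cos t$ and $\sin t$. The entries of all products of length at most $m$ then lie in a function space of dimension $O(m)$. Hence $\dim\sW_m=O(m)$ uniformly over the members. The widths are bounded by Proposition \ref{prop:test}, and the pattern is tame by Theorem \ref{thm:tame}. It is not finite, because the free input in (a), or the angle in (b), gives infinitely many inequivalent members of bounded size.

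\medskip\noindent{\bf Three obstructions.}
Every pattern outside (i) and (ii) has a vertex $v$ with one of the following properties.
\begin{enumerate}[label={[W\arabic*]}]
\item\label{W1} $e(v)\ge2$.
\item\label{W2} $e(v)\ge1$, and $v$ is not a sink.
\item\label{W3} There are two arrows $v\to w$ and $v\to w'$, and in addition ($\alpha$) $e(w)\ge1$, or ($\beta$) $w$ is not a sink, or ($\gamma$) $v$ has a third outgoing arrow.
\end{enumerate}
To see this, suppose that none of these occurs. Then every vertex that is not a sink has excess zero, and hence at most one incoming arrow. If no vertex has two outgoing arrows, connectedness forces a unique sink, and we are in case (i) or (ii)(a). Otherwise some $v$ has exactly two outgoing arrows, and they lead to sinks of excess zero. By ($\beta$), no vertex upstream of $v$ has a second outgoing arrow. By connectedness we are in case (ii)(b).

\medskip\noindent{\bf A pair with exponential growth.}
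Fix $L\ge1$. Let $\R^n$, with $n=3(2^{L+1}-1)$, have the orthonormal basis $a_{\sigma,i}$, where $i\in\{0,1,2\}$ and $\sigma$ is a string in $\{1,2\}$ of length at most $L$. Let $H$ act on each triple $a_{\sigma,0},a_{\sigma,1},a_{\sigma,2}$ as
\[
\frac18\begin{bmatrix}2&1&0\\1&2&1\\0&1&2\end{bmatrix}.
\]
It has three distinct eigenvalues, all in $(0,\frac12)$. Denote its spectral projectors by $\Pi_1,\Pi_2,\Pi_3$. Let $\Pi$ be the orthogonal projector onto the span of the mutually orthogonal vectors $a_{\sigma,i}+a_{\sigma i,0}$, where $|\sigma|<L$ and $i\in\{1,2\}$.

Starting from $a_{\sigma,0}$, two products with $H$ span its triple. One further product with $\Pi$ reaches $a_{\sigma1,0}$ and $a_{\sigma2,0}$. Hence the products of at most $3L+2$ factors $H$ and $\Pi$, applied to $a_{\emptyset,0}$, span $\R^n$.

\medskip\noindent{\bf Embedding the pair in the pattern.}
We assemble a member with $P=I$. Each $V_u$ is a direct sum of Euclidean spaces, called \emph{copies} of $u$. A \emph{link} along an arrow $u\to u'$ is a linear map from a copy of $u$ to a copy of $u'$, and $\hat B_{u'u}$ is the direct sum of these links, extended by zero. Each copy will take part in at most one link per arrow. The inputs are then block diagonal with respect to the copies, so exactness can be checked copy by copy. Inputs that we do not mention are zero. We use two operations.
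\begin{itemize}
\item \emph{Supplying} a matrix $H'\succeq0$ as an input of a copy $\R^n$ of $u'$. If the input is $\hat A_{u'}$, we set it equal to $H'$ on that copy. If it belongs to an arrow $u\to u'$, we create a new copy $\R^n$ of $u$ and use $(H')^{1/2}$ as the link. If $u$ is exact, we then supply $I$ to the new copy. The indices decrease, so fewer than $k$ copies are created.
\item \emph{Attaching} an orthogonal projector $\Pi'$ on a copy of $u$ along an arrow $u\to u'$. We create the copy $\range(\Pi')$ of $u'$ and use $\Pi'$ as the link. The new copy receives the input $I$, and $\hat B_{u'u}^T\hat B_{u'u}=\Pi'$ on the old copy.
\end{itemize}
Start with one copy $\R^n$ of $v$. In case \ref{W1}, supply $H$ and $\frac12\Pi$, and also $I-H-\frac12\Pi$ if $v$ is exact. In case \ref{W2}, supply $H$, and also $I-H$ if $v$ is exact, and attach $\Pi$. In case \ref{W3}, supply $I$ if $v$ is exact, attach $\Pi$ along $v\to w'$, and continue as follows.
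\begin{itemize}
\item[($\alpha$)] Link the copy of $v$ to a new copy $\R^n$ of $w$ by $H^{1/2}$. If $w$ is exact, supply $I-H$ as another of its inputs.
\item[($\beta$)] Attach $\Pi_1+\Pi_2$ along $v\to w$. Then attach the restriction of $\Pi_1$ to the new copy along an arrow that leaves $w$.
\item[($\gamma$)] Attach $\Pi_1$ and $\Pi_2$ along the other two arrows that leave $v$.
\end{itemize}
The conditions on the excess guarantee that the required inputs exist, and at every exact vertex the inputs sum to $I$. At most $4k$ copies are used, so $n\le N\le4kn$.

In each case, $\sW_4$ contains two matrices that leave the first copy of $v$ invariant and act on it as $H$ and $\Pi$. (In ($\beta$) and ($\gamma$) we use that $H$ is a combination of $I$, $\Pi_1$, and $\Pi_2$.) Hence $\dim\sK_{12L+8}(b)\ge n$ for one $b$, and so for almost every $b$ by Lemma \ref{lem:generic}. By Proposition \ref{prop:lanczos}, any recurrence at such a $b$ has length at least $n/(12L+9)$. Since $L\le\log_2N$, the stated bound follows.
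\end{proof}

\subsection{Classical and double saddle-point systems}

We specialize to classical saddle-point matrices and to the two forms \eqref{eq:forms}, with the blocks in their usual order and the first vertex loaded. For $j=2,3$, the excess $e_j=e(j)\in\{0,1,2\}$ counts how many of the following two freedoms are allowed: a nonzero block $A_j$, and an inexact Schur complement $P_j$.

\begin{corollary}[Types of classical and double saddle-point systems]
\label{cor:s3}
If $P_1=A_1$, the types are those in Table \ref{tab:types}. If $P_1$ is arbitrary, all three forms are wild. For $\sA$ and $\sT$, the examples with recurrence length at least of order $N/\log N$ can be chosen in $\st$, with $B_1$ and $B_2$ of full row rank.
\end{corollary}

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
form & finite & tame, not finite & wild\\
\hline\hline
classical & $e_2=0$ & $e_2=1$ & $e_2=2$\\ \hline
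block-tridiagonal $\sT$ & $(e_2,e_3)=(0,0)$ & $(e_2,e_3)=(0,1)$ & all other cases\\ \hline
block-arrow $\sA$ & never & $(e_2,e_3)=(0,0)$ & all other cases\\ \hline
\end{tabular}
\end{center}
\caption{Types of saddle-point systems when the leading block is inverted exactly.}
\label{tab:types}
\end{table}

\begin{proof}
The first two statements are instances of Theorem \ref{thm:class}. For the third, take a member constructed in its proof. Add direct summands with block sizes $(1,1,1)$, $(1,1,0)$, and $(1,0,0)$ until $n_1\ge n_2+n_3$ and $n_2\ge n_3\ge1$. This increases $N$ by at most a constant factor.

Now perturb $A_1$ to be positive definite, and perturb $B_1$ and $B_2$ to have full row rank. For $\sA$, also make their row spaces intersect trivially. Keep the inexact blocks of $P$ and recompute the exact ones. The matrix is then nonsingular \cite[Section 4.2]{bg26}. Since $X$ varies continuously, a small perturbation does not decrease $\dim\sK_{12L+8}(b)$.
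\end{proof}

Two consequences bear on the questions in \cite{bg26}. First, take the trailing diagonal blocks to be zero, invert $A_1$ exactly, and allow arbitrary Schur complement approximations. A classical system is then tame, which is the Golub--Kahan process, whereas both double forms are wild. The same holds for positive definite diagonal blocks with $P_j=A_j$. In that case $\hat A_j=I$, so the spaces $\sK_m(b)$ are the same as for $A_j=0$ with arbitrary $P_j$.

Second, take $A_2=A_3=0$ with exact Schur complements. The block-tridiagonal form is finite, in agreement with the finite spectra found in \cite{mgw00,sz19}. The block-arrow form is not finite, because its components carry a principal angle as a continuous invariant. This is the structural counterpart of the poorer clustering noted in \cite{bg26}; we refer to \cite{bb18,bb26} for eigenvalue bounds.

\begin{example}
Consider $\sT$ with $A_2=A_3=0$, $P_1=A_1$, $P_2=B_1A_1^{-1}B_1^T$, and any positive definite $P_3$. Write $\hat B_1$ and $\hat B_2$ for the preconditioned off-diagonal blocks. Then $\hat B_1\hat B_1^T=I$, and the matrix
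\[
Z=\mathrm{blkdiag}\big(\hat B_1^T\hat B_2^T\hat B_2\hat B_1,\ \hat B_2^T\hat B_2,\ \hat B_2\hat B_2^T\big)
\]
commutes with the whole block family. By Table \ref{tab:types}, the minimal residual method of Section \ref{sec:examples} has recurrences whose length is bounded by an absolute constant, whatever the quality of $P_3$. If $P_2$ is also allowed to be arbitrary, no such bound exists.
\end{example}

\section{Concluding remarks}
\label{sec:conclusion}

A Krylov process can use all of the block structure with short recurrences only when that structure reduces, up to bounded rank, to a single symmetric matrix. Classical saddle-point systems with zero or exactly inverted diagonal blocks have this property. Among the double saddle-point classes considered here, it holds uniformly only in the finite and tame cases of Table \ref{tab:types}. These results concern the cost of being optimal over the structured Krylov space. They do not imply that MINRES, which uses a smaller space, converges slowly in the wild cases.

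Several questions remain open. We have not determined the sharp relations among the constants in Theorem \ref{thm:main}, or an explicit constant for \ref{R4}. A perturbation of bounded rank of a member of a tame class has bounded width, by Proposition \ref{prop:test}, but we have not proved that every family of bounded width arises in this way. Finally, it would be useful to have a version of the finite test that allows for rounding errors and for relations that hold only approximately.

\end{document}
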